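# Rockafellar's integration formula with minimal data: monotone density and denting pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's formula expresses a proper lower semicontinuous convex function $g$ on a Banach space as a supremum of sums along finite chains in $\partial g$. With no further assumption, we characterize the subsets of $\partial g$ to which the chains can be confined without changing the supremum at any fixed length, for end points in $\operatorname{dom}g$ and initial slopes in $\operatorname{dom}g^*$. If a smallest closed subset of this kind exists, it is the closure of the set of pairs $(x,x^*)\in\partial g$ with $x$ denting for $g$ and $x^*$ weak\* denting for $g^*$. It exists for all $g$ such that $\operatorname{dom}g$ and $\operatorname{dom}g^*$ have interior points if and only if the space is Asplund and has the Radon–Nikodym property.

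## 1 Introduction

Let $g$ be a proper lower semicontinuous convex function on a real Banach space $X$, and fix $x_0^*\in\partial g(x_0)$. By Rockafellar [14, 15], for all $x\in X$,

$$g(x)=g(x_0)+\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\},\tag{1}$$

where $n\ge1$ and the pairs $(x_i,x_i^*)$, $1\le i\le n$, run through the graph of $\partial g$.

Benoist and Daniilidis [2, Theorem 10] proved that these pairs can be confined to a subset $T$ of the graph in two cases:

- $\operatorname{dom}T$ is dense in $\operatorname{int}(\operatorname{dom}g)\neq\emptyset$, and $x\in\operatorname{dom}g$;
- $\operatorname{Im}T$ is dense in $\operatorname{int}(\operatorname{dom}g^*)\ne\emptyset$.

They deduced that strongly exposed points $x_i$ suffice when $X$ has the Radon–Nikodym property and $g$ is *epi-pointed*, that is, $\operatorname{int}(\operatorname{dom}g^*)\ne\emptyset$ [2, Theorem 16]. Later work includes a weak\* version [7], integration of nonconvex epi-pointed functions [6], and the recovery of maximal monotone operators from dense subsets of their domains [4, 12]. These are sufficient conditions that rely on interior points. For potentials on rectifiably connected subsets of $\mathbb R^d$, see [10].

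We replace both hypotheses of [2, Theorem 10] by one weaker condition, *monotone density*, which needs no interior point. It is necessary and sufficient for a stronger conclusion: the supremum is unchanged for each $n$ separately. Our main result (Theorem 9) also decides when there is a smallest closed monotonically dense set, and identifies it as the closure of the set of pairs that are denting in both variables.

Under the hypotheses of [2, Theorem 16] we then describe all monotonically dense sets (Theorem 13). If moreover $X$ is Asplund and $\operatorname{int}(\operatorname{dom}g)\neq\emptyset$, formula (1) holds on $\overline{\operatorname{dom}g}$ with denting pairs only, so that points and subgradients are thinned out simultaneously. Neither assumption on $X$ can be dropped (Theorem 14). Even in Hilbert space, "denting" cannot be replaced by "strongly exposed" in either variable (Remark 15).

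The necessity and minimality statements about $T$ concern sums of fixed length; see Remark 12.

## 2 Preliminaries

In what follows $g:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, with conjugate $g^*$. Operators are identified with their graphs, and $X\times X^*$ carries the maximum norm. We write $B(z,\rho)$ for open balls and $\operatorname{ri}$ for the interior relative to the closed affine hull. Set

$$G(x,x^*)=g(x)+g^*(x^*)-\langle x^*,x\rangle\ge0 .$$

This function is lower semicontinuous and convex in each variable, and $\partial g=\{G=0\}$. For $a\in\operatorname{dom}g$ and $a^*\in\operatorname{dom}g^*$ we have $\inf G(\cdot,a^*)=\inf G(a,\cdot)=0$. For $x,y\in\operatorname{dom}g$ and $x^*,y^*\in\operatorname{dom}g^*$,

$$\langle y^*-x^*,y-x\rangle=G(y,x^*)+G(x,y^*)-G(x,x^*)-G(y,y^*).\tag{2}$$

Besides (1), we use two classical facts ([15] and [13, Theorem 3.17]).

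**Proposition 1.** *(i) The operator $\partial g$ is maximal monotone.*

*(ii) (Brøndsted–Rockafellar) If $G(z)\le\varepsilon$, then some point of $\partial g$ lies within $\sqrt\varepsilon$ of $z$.*

### 2.1 Slices and denting points

For $a^*\in\operatorname{dom}g^*$, $a\in\operatorname{dom}g$ and $\delta>0$, the sets

$$S(a^*,\delta)=\{y\in X:G(y,a^*)<\delta\},\qquad S^*(a,\delta)=\{y^*\in X^*:G(a,y^*)<\delta\}$$

are called a *slice* and a *$w^*$-slice*. They are projections of slices of the epigraphs of $g$ and $g^*$.

**Definition 2.** A point of $X$ is *denting* for $g$ if it lies in slices of arbitrarily small diameter. A point of $X^*$ is *$w^*$-denting* for $g^*$ if it lies in $w^*$-slices of arbitrarily small diameter. We set

$$D_g^1=\{(x,x^*)\in\partial g: x\text{ is denting}\},\qquad D_g^2=\{(x,x^*)\in\partial g: x^*\text{ is }w^*\text{-denting}\}.$$

The elements of $D_g=D_g^1\cap D_g^2$ are the *denting pairs* of $g$.

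A point $x$ is *strongly exposed* by $a^*\in\operatorname{dom}g^*$ if $G(y_k,a^*)\to0$ implies $y_k\to x$. Then $(x,a^*)\in D^1_g$. As in [2], $\exp g$ denotes the set of strongly exposed points.

Recall from [13, Chapters 2 and 5] that $X$ has the Radon–Nikodym property (RNP) if and only if every nonempty bounded subset of $X$ has slices, in the usual sense, of arbitrarily small diameter. It is Asplund if and only if every nonempty bounded subset of $X^*$ has weak\* slices of arbitrarily small diameter.

**Proposition 3.** *(i) If $X$ has the RNP and $g$ is epi-pointed, the functionals that strongly expose some point are dense in $\operatorname{int}(\operatorname{dom}g^*)$.*

*(ii) If $X$ is Asplund, then $\operatorname{dom}D_g^2$ is dense in $\operatorname{int}(\operatorname{dom}g)$.*

**Proof.** Assertion (i) is [2, Proposition 15], a consequence of Collier's theorem [5]. In (ii), $g$ is Fréchet differentiable at a dense set of points $a\in\operatorname{int}(\operatorname{dom}g)$. For such $a$ and $y^*\in S^*(a,\delta)$,

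$$\langle y^*-g'(a),u\rangle\le g(a+u)-g(a)-\langle g'(a),u\rangle+\delta\qquad(u\in X).$$

Hence $\operatorname{diam}S^*(a,\delta)\to0$ as $\delta\to0$, and $(a,g'(a))\in D_g^2$. □

**Lemma 4.** *For $M\ge1$, $\operatorname{diam}S(a^*,M\delta)\le4M\operatorname{diam}S(a^*,\delta)$. The same holds for $w^*$-slices.*

**Proof.** Fix $u\in S(a^*,\delta/2)$. If $y\in S(a^*,M\delta)$, convexity gives $u+(y-u)/(2M)\in S(a^*,\delta)$. Thus $\|y-u\|\le2M\operatorname{diam}S(a^*,\delta)$. The dual case is identical. □

### 2.2 Sums of fixed length and monotone density

For $T\subset\partial g$ and $n\ge1$, put

$$F_n^T(x,x_0^*)=\sup\Big\{\langle x_0^*,x_1\rangle+\sum_{i=1}^{n}\langle x_i^*,x_{i+1}-x_i\rangle\Big\},\tag{3}$$

where $x_{n+1}=x$ and $(x_i,x_i^*)\in T$ for $1\le i\le n$. Up to the constant $\langle x_0^*,x_0\rangle$, these are the sums of length $n$ in (1). The function $F_1^T$ was introduced by Fitzpatrick [9], and those of higher order in [1]. We also set

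$$\mu_T(a,a^*)=\inf_{(y,y^*)\in T}\langle y^*-a^*,y-a\rangle=\langle a^*,a\rangle-F_1^T(a,a^*),$$

with $\inf\emptyset=+\infty$. Note that $\mu_{\overline T}=\mu_T$.

**Definition 5.** Let $C\subset X$ be a convex set containing $\operatorname{dom}g$. A set $T\subset\partial g$ is *monotonically dense over $C$* if $\mu_T\le0$ on $C\times\operatorname{dom}g^*$. When $C=\operatorname{dom}g$ we simply say *monotonically dense*.

This localizes the condition "$\mu_T\le0$ on $X\times X^*$", called NI in [16], which is known to force uniqueness of the maximal monotone extension; see also [11].

The quadratic form $c(x,x^*)=\langle x^*,x\rangle$ satisfies

$$c(m-(1-t)z-tw)=(1-t)c(m-z)+t\,c(m-w)-t(1-t)c(z-w).$$

Taking the infimum over $m\in T\ne\emptyset$ gives, for $0<t<1$,

$$\mu_T((1-t)z+tw)\ge(1-t)\mu_T(z)+t\mu_T(w)-t(1-t)c(z-w).\tag{4}$$

**Lemma 6.** *Let $T\subset\partial g$, $z\in X\times X^*$ and $w\in\operatorname{dom}g\times\operatorname{dom}g^*$. If $\mu_T((1-t)z+tw)\le0$ for $0<t<1$, then $\mu_T(z)\le0$.*

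**Proof.** By (2), $\mu_T(w)\ge-G(w)>-\infty$. Let $t\to0$ in (4). □

### 2.3 Test functions

A *test function* is a function $\Psi(y,y^*)=P(y)+Q(y^*)$, where

$$P=\sum_i\alpha_iG(\cdot,a_i^*),\qquad Q=\sum_j\beta_jG(a_j,\cdot)$$

are nonempty finite sums with $\alpha_i,\beta_j>0$, $a_i^*\in\operatorname{dom}g^*$ and $a_j\in\operatorname{dom}g$. Passing to barycenters, we can write

$$P=\alpha G(\cdot,a^*)+\text{const},\qquad Q=\beta G(a,\cdot)+\text{const},\tag{5}$$

with $\alpha,\beta>0$ and $(a,a^*)\in\operatorname{dom}g\times\operatorname{dom}g^*$. In particular, nonempty strict sublevel sets of $P$ are slices, and those of $Q$ are $w^*$-slices.

**Lemma 7.** *A set $T\subset\partial g$ is monotonically dense if and only if $\inf_T\Psi=\inf_{\partial g}\Psi$ for every test function $\Psi$.*

**Proof.** Suppose that the infima agree. Taking $\Psi=G(\cdot,a^*)+G(a,\cdot)$ and using (2), we get $\mu_T=\mu_{\partial g}$ on $\operatorname{dom}g\times\operatorname{dom}g^*$. By maximal monotonicity, $\mu_{\partial g}\le0$.

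Conversely, let $T$ be monotonically dense, write $\Psi$ as in (5), and fix $(x,x^*)\in\partial g$. For small $t>0$, the pair

$$u=(1-t\beta)x+t\beta a,\qquad u^*=(1-t\alpha)x^*+t\alpha a^*$$

lies in $\operatorname{dom}g\times\operatorname{dom}g^*$. Let $(y,y^*)\in T$. Expanding bilinearly and applying (2) to the four products gives

$$\begin{aligned}\langle y^*-u^*,y-u\rangle={}&(1-t\alpha)G(y,x^*)+t\alpha G(y,a^*)+(1-t\beta)G(x,y^*)+t\beta G(a,y^*)\\&-t\alpha(1-t\beta)G(x,a^*)-t\beta(1-t\alpha)G(a,x^*)-t^2\alpha\beta G(a,a^*)\\ \ge{}&t\,[\Psi(y,y^*)-\Psi(x,x^*)]-t^2\alpha\beta G(a,a^*).\end{aligned}$$

Since $\mu_T(u,u^*)\le0$, we obtain $\inf_T\Psi\le\Psi(x,x^*)+t\alpha\beta G(a,a^*)$. Let $t\to0$. □

**Lemma 8.** *Let $\Psi$ be a test function and $r\in\mathbb R$. Suppose that $W=\{m\in\partial g:\Psi(m)<r\}$ is contained in an open ball of radius $\rho$. If $(x,x^*)\in W$, then $x$ lies in a slice and $x^*$ in a $w^*$-slice, both of diameter at most $6\rho$.*

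**Proof.** Write $\Psi=P+Q$ and choose $s$ with $\Psi(x,x^*)<s<r$. For $N\ge1$, the set

$$S_N=\{y:P(y)+NG(y,x^*)<s-Q(x^*)\}$$

is a slice containing $x$. Suppose that no $S_N$ is contained in $B(x,3\rho)$. By convexity there are $y_N\in S_N$ with $\|y_N-x\|=3\rho$.

Since $G(y_N,x^*)<s/N$, Proposition 1(ii) gives $(u_N,u_N^*)\in\partial g$ with $u_N-y_N\to0$ and $u_N^*\to x^*$. By (2),

$$G(u_N,x^*)+G(y_N,u_N^*)=G(y_N,x^*)+\langle u_N^*-x^*,u_N-y_N\rangle\to0,$$

so both terms on the left tend to $0$. As $(y_N)$ is bounded, for $a^*\in\operatorname{dom}g^*$ and $a\in\operatorname{dom}g$ we get

$$\begin{aligned}G(u_N,a^*)-G(y_N,a^*)&=G(u_N,x^*)-G(y_N,x^*)+\langle x^*-a^*,u_N-y_N\rangle\to0,\\ G(a,u_N^*)-G(a,x^*)&=G(y_N,u_N^*)-G(y_N,x^*)+\langle u_N^*-x^*,y_N-a\rangle\to0.\end{aligned}$$

Therefore $\Psi(u_N,u_N^*)=P(y_N)+Q(x^*)+o(1)<r$ for large $N$. Then $(u_N,u_N^*)\in W$, so $\|u_N-x\|<2\rho$. This contradicts $\|u_N-x\|\to3\rho$.

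For $x^*$, exchange the two variables and use the $w^*$-slices $\{y^*:Q(y^*)+NG(x,y^*)<s-P(x)\}$. Both (2) and Proposition 1(ii) are symmetric under this exchange. □

## 3 Minimal representations of convex functions

The following is our main result. It holds for every Banach space and every proper lower semicontinuous convex function.

**Theorem 9.**

**(A)** *Let $T\subset\partial g$ and let $C\subset X$ be a convex set containing $\operatorname{dom}g$. The following are equivalent:*

- *(a) $T$ is monotonically dense over $C$;*
- *(b) $F_1^T=F_1^{\partial g}$ on $C\times\operatorname{dom}g^*$;*
- *(c) $F_n^T=F_n^{\partial g}$ on $C\times\operatorname{dom}g^*$ for every $n\ge1$.*

*In this case, for all $(x_0,x_0^*)\in\partial g$ and $x\in C$, formula (1) holds with the pairs $(x_i,x_i^*)$, $i\ge1$, confined to $T$.*

**(B)** *The closure of every monotonically dense set contains $D_g$.*

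**(C)** *The following are equivalent:*

- *(i) there is a smallest closed monotonically dense subset of $\partial g$;*
- *(ii) $D_g$ is monotonically dense;*
- *(iii) $D_g^1$ and $D_g^2$ are both monotonically dense.*

*In this case the smallest set is $\overline{D_g}$.*

The equivalence of (a) and (b) is a local form of Fitzpatrick's minimality argument [9]. Parts (B) and (C) are modeled on the relation between peak points and minimal boundaries of function algebras [3].

**Proof.** **(A)** Assume (a). Let $z\in C\times\operatorname{dom}g^*$ and $w\in\partial g$. The segment $[z,w]$ lies in $C\times\operatorname{dom}g^*$, and $\mu_T(w)\ge0$ by monotonicity. Hence (4) gives $\mu_T(z)\le t\,c(z-w)$ for $0<t<1$. Letting $t\to1$ and taking the infimum over $w$, we get $\mu_T(z)\le\mu_{\partial g}(z)$. The reverse inequality is trivial, so (b) holds. Conversely, (b) implies (a) because $\mu_{\partial g}\le0$.

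Assume (b). Consider a sum in (3) with pairs in $\partial g$ and $(x,x_0^*)\in C\times\operatorname{dom}g^*$. The terms involving the $i$-th pair are

$$\langle x_{i-1}^*,x_i\rangle+\langle x_i^*,x_{i+1}-x_i\rangle .$$

Since $(x_{i+1},x_{i-1}^*)\in C\times\operatorname{dom}g^*$, this quantity is at most $F_1^{\partial g}(x_{i+1},x_{i-1}^*)=F_1^T(x_{i+1},x_{i-1}^*)$. So the $i$-th pair can be replaced by a pair of $T$ with an arbitrarily small loss. Doing this for $i=1,\dots,n$ in turn proves (c).

Clearly (c) implies (b), and the last assertion follows from (c) and (1).

**(B)** Let $T$ be monotonically dense, $(x,x^*)\in D_g$ and $\varepsilon>0$. Choose $S(a^*,\delta)\ni x$ and $S^*(a,\delta')\ni x^*$ of diameter at most $\varepsilon$. The test function

$$\Psi=G(\cdot,a^*)/\delta+G(a,\cdot)/\delta'$$

satisfies $\Psi(x,x^*)<2$. By Lemma 7, $\Psi(y,y^*)<2$ for some $(y,y^*)\in T$. Then $x,y\in S(a^*,2\delta)$ and $x^*,y^*\in S^*(a,2\delta')$. By Lemma 4, $(y,y^*)$ is within $8\varepsilon$ of $(x,x^*)$.

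**(C)** If (ii) holds, then (iii) is clear, and by (B) the set $\overline{D_g}$ is the smallest closed monotonically dense set.

For the converse implications, let $U_\varepsilon$ be the set of $(x,x^*)\in\partial g$ such that $x$ lies in a slice of diameter at most $\varepsilon$. Define $V_\varepsilon$ likewise, using $x^*$ and $w^*$-slices. Consider the condition

- (iv) $U_\varepsilon$ and $V_\varepsilon$ are monotonically dense for every $\varepsilon>0$.

Obviously (iii) implies (iv). It remains to prove (i) ⇒ (iv) ⇒ (ii).

*(i) ⇒ (iv).* Let $\Sigma$ be the smallest set, $w\in\Sigma$ and $0<\rho\le\varepsilon/6$. The closed set $\partial g\setminus B(w,\rho)$ does not contain $\Sigma$, so it is not monotonically dense. By Lemma 7 there are a test function $\Psi$ and $r\in\mathbb R$ with

$$\emptyset\ne\{m\in\partial g:\Psi(m)<r\}\subset B(w,\rho).$$

By Lemma 8, $B(w,\rho)$ meets $U_\varepsilon\cap V_\varepsilon$. Hence $\Sigma\subset\overline{U_\varepsilon\cap V_\varepsilon}$, and (iv) follows.

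*(iv) ⇒ (ii).* Let $\Psi_0$ be a test function and $r>\inf_{\partial g}\Psi_0$. By Lemma 7, it suffices to find a denting pair at which $\Psi_0\le r$. We construct test functions $\Psi_0\le\Psi_1\le\cdots$ with $\inf_{\partial g}\Psi_k<r$, and put

$$K_k=\{m\in\partial g:\Psi_k(m)\le r\}.$$

Given $\Psi_{k-1}$, choose $\eta\in(0,r)$ with $\inf_{\partial g}\Psi_{k-1}<r-\eta$. Set $M=2r/\eta$ and $\varepsilon=1/(4Mk)$.

Let $k$ be odd. By (iv) and Lemma 7 there is $(x,x^*)\in U_\varepsilon$ with $\Psi_{k-1}(x,x^*)<r-\eta$. Take a slice $S(a^*,\delta)\ni x$ of diameter at most $\varepsilon$, and define

$$\Psi_k(y,y^*)=\Psi_{k-1}(y,y^*)+\frac\eta\delta\,G(y,a^*).$$

Then $\Psi_k(x,x^*)<r$. Every $(y,y^*)\in K_k$ satisfies $G(y,a^*)\le r\delta/\eta<M\delta$. So the projection of $K_k$ on $X$ lies in the slice $S(a^*,M\delta)$, whose diameter is at most $1/k$ by Lemma 4.

For even $k$, use $V_\varepsilon$ and add a term $(\eta/\delta)G(a,y^*)$ in the same way. The projection of $K_k$ on $X^*$ then lies in a $w^*$-slice of diameter at most $1/k$.

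The sets $K_k$ are nonempty, closed and decreasing, and their diameters tend to $0$. By completeness they have a common point. Its first coordinate is denting by the odd steps, and its second is $w^*$-denting by the even steps. At this point $\Psi_0\le r$, as required. □

Together with part (A), the next corollary recovers [2, Theorem 10], with relative interiors and at every fixed length.

**Corollary 10.** *Let $T\subset\partial g$.*

*(i) If $\emptyset\ne\operatorname{ri}(\operatorname{dom}g)\subset\overline{\operatorname{dom}T}$, then $T$ is monotonically dense over $\overline{\operatorname{dom}g}$.*

*(ii) If $\emptyset\ne\operatorname{ri}(\operatorname{dom}g^*)\subset\overline{\operatorname{Im}T}$, then $T$ is monotonically dense over $X$.*

**Proof.** (i) Let $a\in\operatorname{ri}(\operatorname{dom}g)$, and take $(y_k,y_k^*)\in T$ with $y_k\to a$. The restriction of $g$ to the closed affine hull of its domain is continuous at $a$ [13, Proposition 3.3]. Hence

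$$\langle y_k^*,y_k-a\rangle\le g(2y_k-a)-g(y_k)\to0.$$

Thus $\mu_T\le0$ on $\operatorname{ri}(\operatorname{dom}g)\times X^*$. Apply Lemma 6 with $w\in\operatorname{ri}(\operatorname{dom}g)\times\operatorname{dom}g^*$.

(ii) Similarly, if $(y_k,y_k^*)\in T$ and $y_k^*\to a^*\in\operatorname{ri}(\operatorname{dom}g^*)$, then

$$\langle y_k^*-a^*,y_k\rangle\le g^*(2y_k^*-a^*)-g^*(y_k^*)\to0.$$

Thus $\mu_T\le0$ on $X\times\operatorname{ri}(\operatorname{dom}g^*)$. Apply Lemma 6 with $w\in\operatorname{dom}g\times\operatorname{ri}(\operatorname{dom}g^*)$. □

**Remark 11.** Theorem 9 also applies when both relative interiors are empty and $T$ is discrete. Let $\theta(t)=\int_0^t\lceil s\rceil\,ds$ and $g(x)=\sum_k\theta(x_k)$ on $\ell^2$. Then

$$\operatorname{dom}g=\Big\{x:\sum x_k^+<\infty\Big\},\qquad\operatorname{dom}g^*=\Big\{p:\sum p_k^-<\infty\Big\}.$$

Both sets are dense and have empty interior. Let $T$ consist of the pairs of $\partial g$ with integer coordinates.

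Fix $(a,p)\in\ell^2\times\ell^2$. The graph $\partial\theta$ is a staircase of horizontal and vertical unit segments with integer end points. The function $(s,t)\mapsto(s-a_k)(t-p_k)$ is affine on each segment and vanishes somewhere on $\partial\theta$. So it is nonpositive at some integer point of $\partial\theta$. Choosing such points for $k\le N$, and $(0,0)$ for $k>N$, gives $\mu_T(a,p)\le\sum_{k>N}a_kp_k\to0$. Thus $T$ is monotonically dense over $\ell^2$.

**Remark 12.** Monotone density is not necessary for (1) alone, where the length is free. For $g=|\cdot|$ on $\mathbb R$, the set $T=\{(-1,-1),(0,1)\}$ gives (1) from the base pair $(-1,-1)$, although $\mu_T(-\tfrac12,0)=\tfrac12$.

### 3.1 Application: exact representations of epi-pointed functions

We first keep the hypotheses of [2, Theorem 16].

**Theorem 13.** *Suppose that $X$ has the RNP and $g$ is epi-pointed. Then $T_0=\partial g\cap(\exp g\times X^*)$ is monotonically dense over $X$. A set $T\subset\partial g$ is monotonically dense if and only if, for all $(x,x^*)\in T_0$, $a\in\operatorname{dom}g$ and $\varepsilon>0$, there is $(y,y^*)\in T$ with*

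$$\|y-x\|<\varepsilon\quad\text{and}\quad\langle y^*,a-y\rangle>\langle x^*,a-x\rangle-\varepsilon.\tag{6}$$

**Proof.** The first assertion follows from Proposition 3(i) and Corollary 10(ii). Condition (6) gives, for every $a^*$,

$$\langle y^*-a^*,y-a\rangle\le\langle x^*-a^*,x-a\rangle+\varepsilon(1+\|a^*\|).$$

It therefore implies $\mu_T\le\mu_{T_0}\le0$ on $\operatorname{dom}g\times\operatorname{dom}g^*$.

Conversely, let $T$ be monotonically dense, and let $a^*$ strongly expose $x$. Since $G(x,a^*)=0$, Lemma 7 provides $(y_N,y_N^*)\in T$ with

$$NG(y_N,a^*)+G(a,y_N^*)<G(a,x^*)+1/N.$$

Hence $G(y_N,a^*)\to0$, so $y_N\to x$ and $g(y_N)\to g(x)$. For $(y,y^*)\in\partial g$ we have $G(a,y^*)=g(a)-g(y)-\langle y^*,a-y\rangle$. Therefore

$$\langle y_N^*,a-y_N\rangle>\langle x^*,a-x\rangle+g(x)-g(y_N)-1/N,$$

and (6) holds for large $N$. □

In this setting, then, every monotonically dense $T$ satisfies $\exp g\subset\overline{\operatorname{dom}T}$. If $g$ is also finite everywhere, the sets $\partial g(x)$ are weak\* compact. By (6) and the Krein–Milman theorem, it then suffices in (1) to take $x_i\in\exp g$ and $x_i^*$ extreme in $\partial g(x_i)$.

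We now turn to the smallest set.

**Theorem 14.** *For a Banach space $X$, the following are equivalent. In (ii) and (iii), $g$ ranges over all proper lower semicontinuous convex functions with $\operatorname{int}(\operatorname{dom}g)\ne\emptyset$ and $\operatorname{int}(\operatorname{dom}g^*)\ne\emptyset$.*

- *(i) $X$ is Asplund and has the RNP.*
- *(ii) For every $g$, there is a smallest closed monotonically dense set, necessarily $\overline{D_g}$.*
- *(iii) For every $g$, every $(x_0,x_0^*)\in\partial g$ and every $x\in\overline{\operatorname{dom}g}$, formula (1) holds with the pairs $(x_i,x_i^*)$, $i\ge1$, confined to $D_g$.*

**Proof.** (i) ⇒ (ii). By Proposition 3 and Corollary 10, $D_g^1$ and $D_g^2$ are monotonically dense. Apply Theorem 9(C).

(ii) ⇒ (iii). By Theorem 9(C), $D_g$ is monotonically dense. By Lemma 6, with $w\in\operatorname{int}(\operatorname{dom}g)\times\operatorname{dom}g^*$, it is so over $\overline{\operatorname{dom}g}$. Apply Theorem 9(A).

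(iii) ⇒ (i). We use a standard renorming (cf. [8]). If $X$ fails the RNP, there is a nonempty bounded set $K$ whose slices have diameters bounded away from $0$. With $B_X$ the closed unit ball, let

$$B=\overline{B_X+\operatorname{co}(K\cup-K)}.$$

This is the unit ball of an equivalent norm $|\cdot|$, which we use from now on. Each slice of $B$ contains a translate of a slice of $K$ or of $-K$. So all slices of $B$ have diameter at least some $\gamma>0$.

Let $g=\frac12|\cdot|^2$. Suppose that $x\ne0$ lies in a slice $S(a^*,\delta)$ of diameter $\varepsilon<|x|/2$. Then $\rho=|a^*|>0$, since otherwise the slice would contain $0$. For $u\in B$ we have $G(\rho u,a^*)\le\rho^2-\rho\langle a^*,u\rangle$. Hence

$$S(a^*,\delta)\supset\rho\,\{u\in B:\langle a^*,u\rangle>\rho-\delta/\rho\}.$$

This gives $\rho\ge|x|-\varepsilon\ge|x|/2$ and $\varepsilon\ge\rho\gamma\ge\gamma|x|/2$. Thus no nonzero point is denting.

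If $X$ is not Asplund, make the same construction in $X^*$ with weak\* slices and the weak\* closure. It yields an equivalent dual norm, and for the corresponding $g$ no nonzero functional is $w^*$-denting.

Since $|x|=|x^*|$ on $\partial g$, in either case $D_g\subset\{(0,0)\}$. So (iii) fails for the base pair $(0,0)$ and any $x\neq0$. □

In particular, (ii) and (iii) hold in every reflexive space.

**Remark 15.** In Theorem 14(iii), neither coordinate of the denting pairs can be required to be strongly exposed, even in $X=\ell^2$. Let $\Lambda\subset\ell^2$ be a maximal set with mutual distances at least $1$, and put

$$v(x)=\sup_{\lambda\in\Lambda}\Big\{\langle\lambda,x\rangle-\tfrac12\|\lambda\|^2\Big\}=\tfrac12\|x\|^2-\tfrac12d(x,\Lambda)^2,\qquad\kappa(x)=\sum_k2^{-k}x_k^2 .$$

The function $g=v+\kappa$ is continuous and strictly convex. Since $d(\cdot,\Lambda)\le1$, its conjugate is finite everywhere. We claim that if $(x,x^*)\in\partial g$ and $x^*$ is strongly exposed for $g^*$, then $x$ is not denting.

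Let $a$ strongly expose $x^*$. Then $x^*\in\partial g(a)$, so $a=x$ by strict convexity. If $\lambda_k\in\Lambda$ and $\|x-\lambda_k\|\to d(x,\Lambda)$, then

$$G(x,\lambda_k+\nabla\kappa(x))\le\tfrac12\big(\|x-\lambda_k\|^2-d(x,\Lambda)^2\big)\to0.$$

So every such sequence converges to $\lambda=x^*-\nabla\kappa(x)$. As $\Lambda$ is separated, $\lambda\in\Lambda$ and $d(x,\Lambda\setminus\{\lambda\})>\|x-\lambda\|$. Hence $v$ is affine on some ball $B(x,2\rho)$.

With $(e_k)$ the canonical basis, it follows that $G(x+\rho e_k,a^*)\to G(x,a^*)$ for every $a^*$. Every slice containing $x$ therefore has diameter at least $\rho$, which proves the claim.

Thus no denting pair of $g$ has a strongly exposed second coordinate, and no denting pair of $g^*$ has a strongly exposed first coordinate.

**Remark 16.** The restriction $x\in\overline{\operatorname{dom}g}$ is needed, as in [2, Remark 11]. For the indicator function of $[-1,1]$ we have $D_g=\{(\pm1,0)\}$, and all sums starting from $(1,0)$ vanish.

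### 3.2 Application: simultaneous convexification in the space and its dual

Let $f:X\to\mathbb R\cup\{+\infty\}$ and $\varphi:X^*\to\mathbb R\cup\{+\infty\}$ be norm lower semicontinuous, but not necessarily convex. Assume that both generate $g$, in the sense that

$$g=\overline{\operatorname{co}}f\qquad\text{and}\qquad g(x)=\sup_{x^*\in X^*}\{\langle x^*,x\rangle-\varphi(x^*)\}\quad(x\in X).$$

Then $f\ge g$ and $\varphi\ge g^*$, so the contact set

$$T_{f,\varphi}=\{(x,x^*):f(x)+\varphi(x^*)=\langle x^*,x\rangle\}$$

is contained in $\partial g$. For $\varphi=f^*$ it is the Fenchel subdifferential of $f$, the case treated in [2, Corollary 20] under the RNP and epi-pointedness alone.

**Lemma 17.** $D_g\subset T_{f,\varphi}$.

**Proof.** Let $(x,x^*)\in D_g$ and $x\in S(a^*,\delta)$. Put

$$H(y,y^*)=f(y)+g^*(y^*)-\langle y^*,y\rangle\ge G(y,y^*).$$

Since $f^*=g^*$, the functions $H(\cdot,a^*)+NH(\cdot,x^*)$ and $G(\cdot,a^*)+NG(\cdot,x^*)$ have the same infimum. This infimum is at most $G(x,a^*)<\delta$. So for every $N$ there is $y\in S(a^*,\delta)$ with $H(y,x^*)<\delta/N$.

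As $x$ is denting, we obtain $y_k\to x$ with $H(y_k,x^*)\to0$. Lower semicontinuity gives $H(x,x^*)=0$, that is, $f(x)=g(x)$.

For every $b\in X$, the functions $\varphi-\langle\cdot,b\rangle$ and $g^*-\langle\cdot,b\rangle$ have the same infimum $-g(b)$. The same argument with $w^*$-slices therefore gives $\varphi(x^*)=g^*(x^*)$. □

**Corollary 18.** *Suppose that $X$ is Asplund and has the RNP, and that $\operatorname{dom}g$ and $\operatorname{dom}g^*$ have nonempty interior. Then $T_{f,\varphi}$ is nonempty and monotonically dense. For every $(x_0,x_0^*)\in T_{f,\varphi}$ and $x\in\overline{\operatorname{dom}g}$,*

$$\overline{\operatorname{co}}f(x)=f(x_0)+\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\},$$

*where $n\ge1$ and all the pairs $(x_i,x_i^*)$ belong to $T_{f,\varphi}$.*

**Proof.** By Lemma 17, $D_g\subset T_{f,\varphi}\subset\partial g$. Also $f(x_0)=g(x_0)$. The assertions now follow from Theorem 14. □
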